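\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{On the number of basis elements needed in parametric models for spectral measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convenient model for extremal dependence in dimension $d$ is the convex hull of $p$ fixed spectral measures. The best uniform accuracy of such models is determined here. Over all extreme value copulas it is $p^{-1/(d(d-1))}$, up to absolute constants, for all $d$ and $p$. For arbitrary linear models of dimension $p$ it is $p^{-1/(d-1)}$. The picture changes if the spectral measure lies between two positive multiples of a given measure. Without any smoothness assumption, a suitable basis then has accuracy of order $p^{-d/(d-1)}$, and this rate is optimal. Root-$n$ estimation therefore requires of the order of $n^{d(d-1)/2}$ basis elements in general, whereas $o(\sqrt n)$ suffice, in every dimension, for spectral densities that are bounded away from zero and infinity.
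\end{abstract}

\section{Introduction}

Dependence between multivariate extremes is described by a spectral measure on the unit simplex or, equivalently, by a Pickands dependence function or an extreme value copula. Spectral measures form an infinite-dimensional convex set, and statistical work usually takes place in a finite-dimensional part of it. Beran and Mainik \cite{BM} proposed to fix $p$ spectral measures, to use their convex hull as the model, and to fit the weights by projecting a nonparametric estimator. The model is linear in its parameters, and each of its members is a genuine dependence structure. They observe that any spectral measure can be approximated in this way if $p$ is large enough, and they leave open the choice of the number and type of basis elements.

The value of the approach depends on how large $p$ has to be. Several classes of models are known to be dense, including mixtures of Dirichlet distributions \cite{BD} and the classes in \cite{FMN}. Measures on a regular grid are used for projection in \cite{FGS} and \cite{GS12}, and a grid of mesh $1/m$ has uniform error $O(1/m)$ for fixed $d$ \cite{GS12}. Decompositions into extreme points are studied in \cite{MS11} and \cite{MS19}. To our knowledge, no lower bound valid for all bases is available, and no basis is known to be optimal. The closest problems in approximation theory concern shape preserving widths in one variable \cite{KL} and the approximation of a single zonoid by a zonotope \cite{BLM} (see \cite{Mol} for the geometric viewpoint on extremes). Here, one basis must serve for a whole class of targets.

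We determine the optimal uniform error for two kinds of models and two kinds of targets. The orders of magnitude are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & all spectral measures & densities in $[1/K,K]$\\
\hline
convex hull of $p$ spectral measures & $p^{-1/(d(d-1))}$ & $p^{-d/(d-1)}$\\
linear model of dimension $p$ & $p^{-1/(d-1)}$ & $p^{-d/(d-1)}$\\
\hline
\end{tabular}
\end{center}
In the first column, the upper and lower bounds agree up to constants that do not depend on $d$. A basis that approximates every extreme value copula within a small fixed error thus has $\exp(\Theta(d^2))$ elements.

The second column, in which $K$ is large and fixed, shows that a weak restriction removes the curse of dimensionality from the exponent. Fewer than $1/\eps$ basis elements then give accuracy $\eps$, for small $\eps$. The densities need not be continuous, and the upper bound holds for densities with respect to an arbitrary reference measure. A regular grid with $p$ points cannot do better than $p^{-2/(d-1)}$ for Lebesgue densities of this kind. For densities that may vanish or explode at the boundary, we obtain the rate $1/p$.

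The lower bounds in the first column rest on a stability inequality for max-linear models. The upper bound in the second column combines an adaptive partition in the manner of Birman and Solomyak \cite{BS} with a sparsification lemma for cones. That lemma is a variant of the theorem of Reis and Rothvoss \cite{RR} on $\ell_1$ sparsifiers of linear size, which removed the logarithm of the dimension from Talagrand's bound \cite{Tal}. We need a version that also preserves the barycentre, and we prove it in full.

Section 2 fixes the notation. The approximation problem and the tools for constructing bases are presented in section 3. The optimal rates and their consequences for estimation are proved in section 4. Section 5 contains examples, and section 6 discusses limitations and open problems.

\section{Basic definitions}

Let $d\ge2$, let $\Delta_d=\{\bs\in[0,1]^d:s_1+\dots+s_d=1\}$, and let $\lambda$ be the Lebesgue measure $ds_1\cdots ds_{d-1}$ on $\Delta_d$. We write $\one$ for a vector of ones and $\kappa_{\bx}(\bs)=\max_j x_js_j$. For a finite signed measure $\sigma$ on $\Delta_d$ and $\bx\in[0,\infty)^d$, put
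\[
\ell_\sigma(\bx)=\int\kappa_{\bx}\,d\sigma,\qquad
\bb(\sigma)=\int\bs\,d\sigma(\bs),\qquad
\|\sigma\|_*=\sup_{\bx\in[0,1]^d}|\ell_\sigma(\bx)|.
\]
The map $\sigma\mapsto\ell_\sigma$ is linear and one-to-one. A \emph{spectral measure} is a nonnegative measure $\Psi$ with $\bb(\Psi)=\one$. Its total mass is $d$. The set of all spectral measures is denoted by $\mathcal S_d$. The \emph{tail dependence function} $\ell=\ell_\Psi$ satisfies $\|\bx\|_\infty\le\ell(\bx)\le\|\bx\|_1$. Its restriction to $\Delta_d$ is the \emph{Pickands dependence function} $A$, and the \emph{extreme value copula} of $\Psi$ is given by
\[
C(e^{-x_1},\dots,e^{-x_d})=e^{-\ell(\bx)}.
\]
See \cite{GS10} for these facts. For two spectral measures,
\begin{equation}\label{eq:dist}
\|A-A'\|_\infty\le e\,\|C-C'\|_\infty\le\|\Psi-\Psi'\|_* .
\end{equation}
The first inequality follows from $A,A'\le1$, and the second from
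$|e^{-\ell(\bx)}-e^{-\ell'(\bx)}|\le e^{-\|\bx\|_\infty}\|\bx\|_\infty\|\Psi-\Psi'\|_*$.

Throughout, $\rho(\Psi,\Psi')$ denotes either $\|A-A'\|_\infty$ or $\|C-C'\|_\infty$. All theorems hold for both choices. Note that $\rho\le1$. In view of \eqref{eq:dist}, upper bounds will be derived from estimates for $\|\cdot\|_*$, and lower bounds from estimates for Pickands functions. The value of a constant $c$ may change from line to line.

\section{Bases of spectral measures: models and construction}

\subsection{Models}

A \emph{basis} is a list $\Psi_1,\dots,\Psi_p\in\mathcal S_d$. As in \cite{BM}, it defines the model
\[
\mathcal P_p=\Big\{\sum_{i=1}^p\theta_i\Psi_i:\ \theta_i\ge0,\ \sum_{i=1}^p\theta_i=1\Big\},
\]
with Pickands functions $A(\cdot,\theta)=\sum\theta_iA_i$ and copulas $\prod C_i^{\theta_i}$. The best accuracy over a nonempty class $\mathcal S\subset\mathcal S_d$ is
\[
\eps_p(\mathcal S)=\inf_{\Psi_1,\dots,\Psi_p\in\mathcal S_d}\ \sup_{\Psi\in\mathcal S}\ \inf_{\Psi'\in\mathcal P_p}\rho(\Psi,\Psi').
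\]
This number does not change if the basis is required to be linearly independent. Indeed, $\delta_{\bs}+\sum_j(1-s_j)\delta_{\mathbf e_j}$ is a spectral measure for every $\bs\in\Delta_d$, where the $\mathbf e_j$ are the unit vectors. An arbitrarily small perturbation therefore gives each $\Psi_i$ an atom of its own.

A \emph{linear model of dimension $p$} is any set of spectral measures whose linear span has dimension at most $p$. Using such models in place of $\mathcal P_p$ defines $\eps_p^{\lin}(\mathcal S)\le\eps_p(\mathcal S)$.

Apart from $\mathcal S_d$, we consider \emph{bands}
\[
\mathcal B=\mathcal B(\Psi_-,\Psi_+)=\{\Psi\in\mathcal S_d:\Psi_-\le\Psi\le\Psi_+\},
\]
where $\Psi_-$ and $\Psi_+$ are finite nonnegative measures. Bands are always assumed to be nonempty. We say that $\Psi\in\mathcal B$ has \emph{room on} a set $U$ if, for some $\eta>0$,
\[
\Psi_-+\eta\lambda|_U\le\Psi\le\Psi_+-\eta\lambda|_U .
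\]
A band is \emph{thick} if one of its members has room on a nonempty relatively open subset of $\Delta_d$.

\subsection{Grid bases}

A nonnegative $d\times d$ matrix $a$ with row sums one and columns $\mathbf a_k$ defines the spectral measure
\[
\Psi_a=\sum_{k:\,\mathbf a_k\ne0}\|\mathbf a_k\|_1\,\delta_{\mathbf a_k/\|\mathbf a_k\|_1},
\qquad\text{with}\qquad
\ell_{\Psi_a}(\bx)=\sum_{k=1}^d\max_j a_{jk}x_j .
\]
Every spectral measure with at most $d$ atoms is of this form. The grid $G_m=\Delta_d\cap m^{-1}\mathbb Z^d$ has $N_m=\binom{m+d-1}{d-1}$ points.

\begin{lemma}\label{lem:grid}
In the norm $\|\cdot\|_*$, every $\Psi\in\mathcal S_d$ is within $d/m$ of
\begin{enumerate}
\item[(i)] a spectral measure carried by $G_m$;
\item[(ii)] the convex hull of the at most $N_m^d$ measures $\Psi_a$ for which all rows of $a$ lie in $G_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\bs\in\Delta_d$, let $S_j=s_1+\dots+s_j$ and
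$\tilde s_j=(\lfloor mS_j+\xi\rfloor-\lfloor mS_{j-1}+\xi\rfloor)/m$, where $\xi$ is uniform on $(0,1)$. Then $\tilde\bs\in G_m$, $E\tilde\bs=\bs$ and $\|\tilde\bs-\bs\|_\infty\le1/m$. Replacing each point by the law of $\tilde\bs$ proves (i).

The measures for which (ii) holds form a closed convex set. Rounding the rows of $a$ as above shows that this set contains every $\Psi_a$. The spectral measures on a given finite set form a polytope whose vertices have at most $d$ atoms, so the set contains all finitely supported spectral measures. These are dense, as one sees by moving the mass in each cell of a fine partition to its barycentre.
\end{proof}

\subsection{Bases for bands}

The construction has three steps. First we find a small number of integrals that almost determine $\ell$. Next we write all members of a band as mixtures of the same spectral measures, with comparable weights. Finally we reduce the number of components without changing the attainable integrals.

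\begin{lemma}\label{lem:bracket}
For each $k\ge1$ there is a constant $c_k$ with the following property. Let $\mu$ be a finite measure on a closed axis-parallel cube $Q_0\subset[0,\infty)^k$ of side $h$, and let $\eps>0$. Then there is a linear space $\mathcal E$ of bounded Borel functions on $Q_0$ with
\[
\dim\mathcal E\le c_k\big(1+h\mu(Q_0)/\eps\big)^{(k-1)/k}
\]
such that for every $\bx\in[0,1]^k$ there are $f^-,f^+\in\mathcal E$ satisfying
\[
f^-\le\kappa_{\bx}\le f^+\ \text{ on }Q_0,\qquad\int(f^+-f^-)\,d\mu\le\eps .
\]
\end{lemma}

\begin{proof}
Call $(f^-,f^+)$ a bracket, and the last integral its width. For $k=1$ the linear functions suffice. Let $k\ge2$ and assume the lemma for $k-1$. Constants below depend on $k$ only, and it is enough to achieve width $c\eps$.

Split $Q_0\setminus\{0\}$ into $k$ parts according to which coordinate is largest, and treat the parts separately. Consider the part where $s_k$ is largest, and let $b$ be the upper endpoint of the $k$-th side of $Q_0$. The map $\bs\mapsto(b/s_k)\bs$ increases each coordinate by at most $h$. Its image lies in $Q_1\times\{b\}$ for a half-open cube $Q_1\subset[0,\infty)^{k-1}$ of side $3h$. By homogeneity, a bracket for the image measure gives a bracket for the original one, after composition with this map and multiplication by $s_k/b\le1$. We may thus assume that $\mu$ is a measure on $Q_1$ and that
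\begin{equation}\label{eq:chart}
\kappa_{\bx}(\bs)=\max(x_1s_1,\dots,x_{k-1}s_{k-1},\,x_kb).
\end{equation}

A dyadic subcube $Q=\prod_{i<k}[u_i,v_i)$ of $Q_1$ is \emph{critical} for $\bx$ if $x_iu_i<x_kb<x_iv_i$ for all $i<k$. Such a cube contains the point $(x_kb/x_i)_{i<k}$, so there is at most one in each generation. If $Q$ is not critical, then $x_iu_i\ge x_kb$ or $x_iv_i\le x_kb$ for some $i$. In either case, one of the $k$ terms in \eqref{eq:chart} can be omitted on $Q$.

Put $J(Q)=\operatorname{side}(Q)\mu(Q)$, and call $Q$ \emph{heavy} if $J(Q)>\eps$. The oscillation of $\kappa_{\bx}$ on $Q$ is at most $\operatorname{side}(Q)$. On a cube that is not heavy, two constants therefore form a bracket of width at most $\eps$. In particular, we may assume that $Q_1$ is heavy.

Let $\beta=k^{-2}$. For every heavy $Q$, every child $Q'$ of $Q$, and every choice of $k-1$ of the $k$ coordinates, apply the induction hypothesis to the corresponding projection of $\mu|_{Q'}$, with width $\eps(\eps/J(Q))^\beta$. Regard the resulting functions as functions on $Q'$ and extend them by zero. Let $\mathcal E$ be spanned by all these functions and by the indicators of the cubes $Q'$.

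Given $\bx$, start at $Q_1$ and pass to the critical child for as long as it exists and is heavy. This gives a finite chain $Q_1\supset Q_2\supset\cdots$ with $\eps<J(Q_{l+1})\le J(Q_l)/2$. The noncritical children of the cubes in the chain, together with at most one cube that is not heavy, partition $Q_1$. Combining their brackets gives a bracket of width at most
\[
\eps+2^{k-1}\eps\sum_l\big(\eps/J(Q_l)\big)^\beta\le c\eps .
\]

It remains to count dimensions. The number of dyadic cubes with $J(Q)>\tau$ is at most
\[
\sum_{l\ge0}\min\big(2^{l(k-1)},\,2^{-l}J(Q_1)/\tau\big)\le c\big(J(Q_1)/\tau\big)^{(k-1)/k}.
\]
A heavy cube contributes at most $c(J(Q)/\eps)^\gamma$ dimensions, where
$\gamma=(1+\beta)(k-2)/(k-1)<(k-1)/k$. Grouping the cubes according to $2^i\eps<J(Q)\le2^{i+1}\eps$ yields
\[
\dim\mathcal E\le c\sum_{i\ge0}2^{i\gamma}\Big(\frac{J(Q_1)}{2^i\eps}\Big)^{(k-1)/k}
\le c\Big(\frac{J(Q_1)}{\eps}\Big)^{(k-1)/k}.\qedhere
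\]
\end{proof}

The second step iterates the decomposition of a centred law into two-point laws that is used in the Skorokhod embedding (see \cite[Chapter 14]{Kal}).

\begin{lemma}\label{lem:pair}
Suppose that $\Psi_+\le K\Psi_-$, and put $K'=K^{3^{d-1}}$. There are a finite measure space $(\Omega,\pi)$ and a measurable family $(\sigma_\omega)_{\omega\in\Omega}$ of nonnegative multiples of spectral measures, with bounded masses, such that every $\Psi\in\mathcal B(\Psi_-,\Psi_+)$ can be written as
\begin{equation}\label{eq:mix}
\Psi=\int g(\omega)\sigma_\omega\,d\pi(\omega),\qquad 1/K'\le g\le K'.
\end{equation}
\end{lemma}

\begin{proof}
Start with $\Omega=\Delta_d$, $\pi=\Psi_-$ and $\sigma_\omega=\delta_\omega$. Then \eqref{eq:mix} holds with $K$ in place of $K'$. For $j=2,\dots,d$ in turn, we modify the family so that
\[
L(\omega):=\int(s_j-s_1)\,d\sigma_\omega(\bs)
\]
vanishes. Suppose that the current weights lie in $[1/M,M]$. Since $\bb(\Psi)=\one$, we have
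$m_g:=\int gL_+\,d\pi=\int gL_-\,d\pi$. Put $m=\int L_+\,d\pi$. If $m=0$, then $L=0$ almost everywhere, and we discard a null set.

Otherwise keep $\{L=0\}$ unchanged, and replace the rest of $\Omega$ by $\{L>0\}\times\{L<0\}$, with the measure $m^{-1}\pi\otimes\pi$ and
\[
\sigma_{(\omega,\omega')}=L_-(\omega')\sigma_\omega+L_+(\omega)\sigma_{\omega'},\qquad
g(\omega,\omega')=g(\omega)g(\omega')\,m/m_g .
\]
The new family does not depend on $\Psi$, and Fubini's theorem shows that the mixture is unchanged. The new weights lie in $[M^{-3},M^3]$. The $j$-th constraint now holds, and the earlier ones are preserved. After the last step, each $\bb(\sigma_\omega)$ is a multiple of $\one$.
\end{proof}

The third step uses the idea of Reis and Rothvoss \cite{RR} of working with a volume that is convex in each weight separately. Sparsification under linear constraints has been studied for sums of matrices in \cite{LWZ} and \cite{Fr}.

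\begin{lemma}\label{lem:cone}
Let $(\Omega,\pi)$ be a finite measure space, let $\bv:\Omega\to\R^N$ be bounded and measurable, and let $0<\delta\le1$. There are at most $cN\delta^{-3}$ measurable sets $\Omega_i$, with $c$ an absolute constant, such that every vector $\int g\bv\,d\pi$ with $\delta\le g\le1$ is a nonnegative combination of the vectors $\int_{\Omega_i}\bv\,d\pi$.
\end{lemma}

\begin{proof}
\emph{Step 1: removing a quarter of the vectors.} Let $\bv_1,\dots,\bv_m$ span $\R^N$, with $m\ge32N$. For $\bt\in[0,\infty)^m$ let $Z_{\bt}$ be the Minkowski sum $\sum_it_i[-\bv_i,\bv_i]$, and put $Z=Z_{\one}$. We claim that some $\bw\in[0,2]^m$ has at least $m/4$ zero coordinates and satisfies
\begin{equation}\label{eq:step}
\sum_iw_i\bv_i=\sum_i\bv_i,\qquad Z_{\bw}\supset\big(1-c(N/m)^{1/3}\big)_+Z .
\end{equation}
Put $\alpha=\sqrt{mN}$ and
\[
V(\bt)=\int_0^\infty e^{-\alpha u}\vol\{\by:\by+Z_{\bt}\subset uZ\}\,du>0 .
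\]
This function has three properties.

First, it is log-concave. Indeed, the set of triples $(\bt,u,\by)$ with $\by+Z_{\bt}\subset uZ$ is convex, and marginals of log-concave functions are log-concave \cite{Pre}.

Second, it is nonincreasing and convex in each $t_i$. To see this, fix $u$ and the other coordinates. The volume is then that of $\{\by:\by+t_i[-\bv_i,\bv_i]\subset B\}$ for a fixed convex set $B$. For $\bv_i\neq0$, it equals the integral of $(\text{length}-2t_i\|\bv_i\|_2)_+$ over the chords of $B$ parallel to $\bv_i$.

Third, $V(\bt+z\one)=e^{-\alpha z}V(\bt)$ for $z\ge0$, since $Z_{\bt+z\one}=Z_{\bt}+zZ$.

Let $\bar V(\bt)=EV(\bt+\xi)$, where the coordinates of $\xi$ are independent and have a smooth log-concave density supported by $[0,1/\alpha]$. Then $\bar V$ is smooth, has the same three properties, and satisfies $V/e\le\bar V\le V$. Hence $\Phi=-\log\bar V$ is convex, and
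\begin{equation}\label{eq:Phi}
\partial_i\Phi\ge0,\qquad\sum_i\partial_i\Phi=\alpha,\qquad\partial_i^2\Phi\le(\partial_i\Phi)^2 .
\end{equation}
Let $\bt$ minimize
\[
\Phi(\bt)-65\,\frac Nm\,\|\bt-\one\|_2^2
\]
over $[0,2]^m$, subject to $\sum t_i\bv_i=\sum\bv_i$ and $\sum t_i=m$.

Suppose that more than $m/4$ coordinates of $\bt$ lie in $(0,2)$. By \eqref{eq:Phi}, more than $m/8$ of them satisfy $\partial_i\Phi(\bt)\le8\alpha/m$. On these coordinates the Hessian of $\Phi$ is positive semidefinite, with trace at most $8\alpha^2/m=8N$. The directions that involve only these coordinates and preserve the constraints form a space of dimension at least $m/8-N-1\ge m/16$. Along some unit vector in this space, the second derivative of $\Phi$ is at most $128N/m$. That of the objective is then negative, which contradicts minimality. Thus at most $m/4$ coordinates lie in $(0,2)$. Since $\sum t_i=m$, at least $m/4$ coordinates equal $2$.

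Let $u_0$ be the smallest $u$ with $Z_{\bt}\subset uZ$. By symmetry, the set in the definition of $V(\bt)$ is empty for $u<u_0$. It is always contained in $uZ$. Consequently,
\[
\frac{V(\bt)}{\vol Z}\le e^{-(\alpha-N)u_0}\int_0^\infty e^{-Nu}u^N\,du=\frac{N!\,e^{-(\alpha-N)u_0}}{N^{N+1}},
\qquad
\frac{V(\one)}{\vol Z}=\frac{N!\,e^{-\alpha}}{\alpha^{N+1}} .
\]
Comparison with the feasible point $\one$ gives $\Phi(\bt)\le\Phi(\one)+65N$, and hence $V(\bt)\ge e^{-65N-1}V(\one)$. It follows that
\[
u_0-1\le\frac{66N+1+(N+1)\log(\alpha/N)}{\alpha-N}\le c(N/m)^{1/3}.
\]
Take $\bw=2\cdot\one-\bt$. The support functions of $Z_{\bw}$ and $Z_{\bt}$ add up to that of $2Z$, which proves \eqref{eq:step}.

\emph{Step 2: iteration.} We may assume that $\bv$ does not lie almost everywhere in a proper subspace. Let $Z^\circ$ be the convex body with support function $\by\mapsto\int|\langle\bv,\by\rangle|\,d\pi$. Choose a finite partition $(\Omega_i)$ on whose cells $\bv$ is nearly constant, and put $\bv_i=\int_{\Omega_i}\bv\,d\pi$. If the partition is fine enough, then $Z\supset(1-\delta/2)Z^\circ$.

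Apply Step 1 repeatedly, absorbing the weights into the vectors and discarding zeros, for as long as $m>c'N\delta^{-3}$. The numbers $m$ decrease geometrically. The losses in \eqref{eq:step} therefore add up to at most $\delta/2$ if $c'$ is a large absolute constant. We end with weights $w_i\ge0$ for the original $\bv_i$, of which at most $c'N\delta^{-3}$ are nonzero, such that $\sum w_i\bv_i=\int\bv\,d\pi$ and $Z_{\bw}\supset(1-\delta)Z^\circ$. For $\delta\le g\le1$ we conclude that
\[
\int g\bv\,d\pi\in\int\bv\,d\pi+(1-\delta)Z^\circ\subset\sum_iw_i[0,2\bv_i].\qedhere
\]
\end{proof}

When $d\Psi_+/d\Psi_-$ is unbounded, we also need a result that uses no lower bound. Its proof is a multiscale version of the $\eps$-net argument of \cite{HW}.

\begin{lemma}\label{lem:net}
Let $\mu\ne0$ be a finite measure on $\Delta_d$, and let $N\ge1$. There is a set $S$ of at most $N$ points in the support of $\mu$ such that every measure $T$ with $0\le T\le\mu$ satisfies
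\[
\|T-T'\|_*\le c\,\mu(\Delta_d)/N
\]
for some nonnegative measure $T'$ on $S$. The constant depends on $d$ only.
\end{lemma}

\begin{proof}
Assume that $\mu(\Delta_d)=1$. Let $\mathcal F$ consist of the functions $f(\bs)=\int\kappa_{\bx}(\bs)\,d\nu(\bx)$ on $\Delta_d$, where $\nu$ is a signed measure on $[0,1]^d$ of total variation at most one. By the Hahn--Banach theorem,
\[
\inf_{T'}\|T-T'\|_*=\sup\Big\{\int f\,dT:\ f\in\mathcal F,\ f\le0\text{ on }S\Big\}.
\]
It suffices to find $S$ such that $\int f_+\,d\mu\le c/N$ for all these $f$.

Let $0<t<1$. Apply Lemma \ref{lem:bracket}, with the roles of $\bx$ and $\bs$ exchanged and with width $t$, to each of $\nu_+$ and $\nu_-$. By Carath\'eodory's theorem, each can be replaced by a nonnegative measure with at most $ct^{-(d-1)/d}$ atoms that has the same mass and the same integrals on $\mathcal E$. This changes $f$ uniformly by at most $2t$. Rounding the locations down to multiples of $t$, and the weights to multiples of $t^2$, changes it by at most $ct$. Thus, for $l\ge1$, the class $\mathcal F$ has a uniform $2^{-l}$-net $\mathcal F_l$ with
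\[
H_l:=l+\log|\mathcal F_l|\le c\,l\,2^{l(d-1)/d}.
\]
Draw $N$ independent points from $\mu$. With probability at least $1-\sum_{l\geq 1}e^{-l}>0$, they meet every set $\{\varphi>2^{-l}\}$, with $l\ge1$ and $\varphi\in\mathcal F_l$, whose measure is at least $H_l/N$. Fix such a sample $S$.

If $f\le0$ on $S$ and $\varphi\in\mathcal F_l$ is within $2^{-l}$ of $f$, then $S$ misses the set $\{\varphi>2^{-l}\}$, which contains $\{f>2^{1-l}\}$. Hence $\mu(f>2^{1-l})\le H_l/N$. As $f\le1$,
\[
\int f_+\,d\mu\le\sum_{l\ge1}2^{2-l}H_l/N\le c/N.\qedhere
\]
\end{proof}

\section{Optimal rates and asymptotic results}

The lower bounds for $\mathcal S_d$ use the following targets. Let $\mathcal R$ be the set of $d\times d$ matrices $r$ with
\[
r_{kk}=1,\qquad r_{jk}\in I_d:=\Big[\frac1{4d},\frac1{2d}\Big]\quad(j\ne k).
\]
They satisfy
\begin{equation}\label{eq:idem}
r_{jk}r_{kl}\le r_{jl}\qquad\text{for all }j,k,l,
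\end{equation}
a relation familiar from recursive max-linear models \cite{GK}. Denote the columns by $\br_k$, and put $\gamma_k=\|\br_k\|_1\le3/2$. The map $\by\mapsto\one-(r-I)\by$ is a contraction of $[0,1]^d$ in the maximum norm. Its fixed point satisfies $\sum_ky_k\br_k=\one$, so that
\[
\Psi^r=\sum_ky_k\gamma_k\,\delta_{\br_k/\gamma_k}
\]
is a spectral measure. Let $A^r$ be its Pickands function.

Partition $\Delta_d$ into Borel sets $D_1,\dots,D_d$ such that $s_k$ is a largest coordinate on $D_k$. For $\Psi\in\mathcal S_d$, define
\[
\Lambda_r(\Psi)=\sum_k\int_{D_k}\|\bs-s_k\br_k\|_1\,d\Psi,\qquad m_k(\Psi)=\int_{D_k}s_k\,d\Psi .
\]
The next lemma shows that closeness of Pickands functions forces closeness of mass. Since $\Lambda_r$ is linear, this conclusion passes from a mixture to one of its components.

\begin{lemma}\label{lem:stab}
For all $r\in\mathcal R$ and $\Psi\in\mathcal S_d$,
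\[
\Lambda_r(\Psi)\le14d\,\|A-A^r\|_\infty .
\]
Moreover, there are $z_j\ge0$ with $\sum_jz_j=\Lambda_r(\Psi)$ and $m_j(\Psi)+z_j\ge1/2$ for all $j$.
\end{lemma}

\begin{proof}
Put $M_j(\bs)=\max_kr_{jk}s_k$ and
\[
\varphi(\bs)=2\sum_jM_j(\bs)-\sum_js_j-\max_k\gamma_ks_k .
\]
By \eqref{eq:idem}, $M_j(\br_l)=r_{jl}$ and $\max_k\gamma_kr_{kl}=\gamma_l$. Hence $\varphi$ vanishes on the support of $\Psi^r$. The integral $\int\varphi\,d\Psi$ is twice the sum of the values of $\ell$ at the rows of $r$, minus $d$, minus $\ell(\gamma_1,\dots,\gamma_d)$. Subtracting the same expression for $\Psi^r$ and using homogeneity, we obtain
\begin{equation}\label{eq:expose}
\int\varphi\,d\Psi\le3\sum_k\gamma_k\,\|A-A^r\|_\infty\le\tfrac92d\,\|A-A^r\|_\infty .
\end{equation}
Now let $\bs\in D_k$, and let $l$ maximize $\gamma_ls_l$. Since $M_j\ge\max(s_j,r_{jl}s_l)$,
\[
\varphi(\bs)=\sum_j(2M_j-s_j-r_{jl}s_l)\ge\|\bs-s_l\br_l\|_1 .
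\]
If $l\ne k$, the right-hand side is at least $s_k-r_{kl}s_l\ge\frac34s_k$, and also at least $1-\gamma_ls_l\ge1-\frac32s_k$. In that case $\varphi(\bs)\ge1/3$, while $\|\bs-s_k\br_k\|_1\le(1-s_k)+s_k/2\le1$. Thus $\|\bs-s_k\br_k\|_1\le3\varphi(\bs)$ in all cases, and \eqref{eq:expose} gives the first assertion.

For the second, put $z_j=\sum_k\int_{D_k}|s_j-r_{jk}s_k|\,d\Psi$. Since $m_k\le1$,
\[
1=\int s_j\,d\Psi\le\sum_kr_{jk}m_k+z_j\le m_j+\tfrac12+z_j.\qedhere
\]
\end{proof}

The size of a universal basis is given by

\begin{theorem}\label{thm:hull}
For all $d\ge2$ and $p\ge1$,
\[
10^{-4}\,p^{-1/(d(d-1))}\le\eps_p(\mathcal S_d)\le11\,p^{-1/(d(d-1))}.
\]
\end{theorem}

\begin{proof}
Put $D=d(d-1)$ and $R=p^{1/D}$. The upper bound is trivial if $R<4e$. Otherwise let $q=\lfloor R/e\rfloor-1\ge R/(2e)$ and $m=(d-1)q$. Then
\begin{equation}\label{eq:count}
N_m\le\big(e(q+1)\big)^{d-1}\le R^{d-1},\qquad d/m\le2/q\le11/R,
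\end{equation}
and Lemma \ref{lem:grid}(ii) applies.

For the lower bound, suppose that each $A^r$ is uniformly within $\eps$ of some $A(\cdot,\theta)$. By Lemma \ref{lem:stab}, $\sum_i\theta_i\Lambda_r(\Psi_i)\le14d\eps$. The $p$ sets
\[
\mathcal R_i=\{r\in\mathcal R:\Lambda_r(\Psi_i)\le14d\eps\}
\]
therefore cover $\mathcal R$. Let $r,r'\in\mathcal R_i$, and take $m_k$ and $z_k$ from Lemma \ref{lem:stab} for $\Psi_i$ and $r$. The triangle inequality gives
\[
\sum_km_k\|\br_k-\br_k'\|_1\le\Lambda_r(\Psi_i)+\Lambda_{r'}(\Psi_i)\le28d\eps .
\]
Since $\|\br_k-\br'_k\|_1\le1/4$, it follows that
\[
\sum_k\|\br_k-\br'_k\|_1\le2\sum_k(m_k+z_k)\|\br_k-\br'_k\|_1\le63d\eps .
\]
Thus $\mathcal R_i$ lies in an $\ell_1$-ball of radius $63d\eps$ in $\R^D$. The volume of this ball is $(126d\eps)^D/D!\le(126ed\eps/D)^D$, and that of $\mathcal R$ is $(4d)^{-D}$. Using $d^2\le2D$, we get
\begin{equation}\label{eq:volume}
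\vol\mathcal R_i/\vol\mathcal R\le(1008\,e\,\eps)^D .
\end{equation}
Hence $\eps\ge(1008e)^{-1}p^{-1/D}$. By \eqref{eq:dist}, passing to copulas costs another factor $e$, and $1008e^2<10^4$.
\end{proof}

Note that the lower bound is not caused by a few exceptional targets. If $r$ is drawn uniformly from $\mathcal R$, then by \eqref{eq:volume} a given basis approximates $A^r$ within $\eps$ with probability at most $p(1008e\eps)^{d(d-1)}$.

For general linear models the exponent is $d$ times larger, and the grid model of \cite{GS12} turns out to be optimal.

\begin{theorem}\label{thm:lin}
For all $d\ge2$ and $p\ge1$,
\[
10^{-6}\,p^{-1/(d-1)}\le\eps_p^{\lin}(\mathcal S_d)\le11\,p^{-1/(d-1)}.
\]
\end{theorem}

\begin{proof}
The upper bound follows from Lemma \ref{lem:grid}(i) and \eqref{eq:count}, with $R=p^{1/(d-1)}$.

Suppose that a linear model of dimension $p$ approximates each $A^r$ uniformly within $\eps>0$. We may assume that $\eps\le1/56$. Let $\mathcal T\subset I_d^{d-1}$ be a maximal set of points whose $\ell_1$-distances exceed $224\eps$. Comparing volumes as above gives
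\[
|\mathcal T|\ge(3584\,e\,\eps)^{-(d-1)} .
\]
For $\bt\in\mathcal T$, let $r$ be the matrix in which the off-diagonal part of every column is $\bt$. Let $\Psi_{\bt}$ be a member of the model that approximates $A^r$ within $\eps$. By Lemma \ref{lem:stab}, $\Lambda_r(\Psi_{\bt})\le14d\eps$ and $\sum_km_k(\Psi_{\bt})\ge d/4$. There is thus an index $k$ with $m_k(\Psi_{\bt})>0$ and
\[
\int_{D_k}\|\bs-s_k\br_k\|_1\,d\Psi_{\bt}\le56\,\eps\,m_k(\Psi_{\bt}).
\]
One index $k$ serves for all $\bt$ in a set $\mathcal T'$ of size at least $|\mathcal T|/d$.

For $\bt\in\mathcal T'$, let $P_{\bt}$ be the image of the probability measure $s_k\Psi_{\bt}|_{D_k}/m_k(\Psi_{\bt})$ under $\bs\mapsto(s_j/s_k)_{j\ne k}$. Let $B_{\bt}$ be the closed $\ell_1$-ball of radius $112\eps$ about $\bt$. These balls are disjoint, and $P_{\bt}(B_{\bt})\ge1/2$ by Markov's inequality.

The matrix $(P_{\bt}(B_{\bt'}))_{\bt,\bt'\in\mathcal T'}$ has rank at most $p$, because its rows are multiples of the images of the $\Psi_{\bt}$ under one linear map. It is substochastic, so its eigenvalues have modulus at most one. Its trace is therefore at most $p$, and $p\ge|\mathcal T|/(2d)$. Since $(2d)^{1/(d-1)}\le4$, we obtain $\eps\ge(14336e)^{-1}p^{-1/(d-1)}$. Finally, $14336e^2<10^6$.
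\end{proof}

To treat bands, we need to know which perturbations of $A$ are admissible. Let $1/\bs=(1/s_1,\dots,1/s_d)$, and let $\iota(\bs)=(1/\bs)/\|1/\bs\|_1$. This map is an involution of the open simplex.

\begin{lemma}\label{lem:smooth}
Let $U$ be a compact subset of the open simplex. Every smooth function $\varphi$ on $\Delta_d$ with support in $U$ is the restriction of $\ell_\sigma$ for a signed measure $\sigma$ satisfying
\[
\bb(\sigma)=0,\qquad|\sigma|\le c_U\|\varphi\|_{C^d}\,\lambda|_{\iota(U)} .
\]
\end{lemma}

\begin{proof}
Let $H(\bx)=\|\bx\|_1\varphi(\bx/\|\bx\|_1)$ and $q=\partial_1\cdots\partial_dH$. The function $q$ is homogeneous of degree $1-d$ and locally integrable. Since $H$ is continuous and vanishes on the boundary of the orthant, $H(\bx)=\int_{[0,\bx]}q(\by)\,d\by$. The substitution $\by=u/\bs$, with $u>0$ and $\bs\in\Delta_d$, has Jacobian $u^{d-1}\prod_js_j^{-2}$. It gives
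\[
H(\bx)=\int\min_j(x_js_j)\,f(\bs)\,d\lambda(\bs),\qquad f(\bs)=q(1/\bs)\prod_js_j^{-2}.
\]
Letting the coordinates outside a nonempty proper subset $B\subset\{1,\dots,d\}$ tend to infinity shows that $\int\min_{j\in B}(x_js_j)f\,d\lambda=0$. By inclusion and exclusion, $H=\ell_\sigma$ for $\sigma=(-1)^{d-1}f\lambda$. The case of singletons gives $\bb(\sigma)=0$, and the bound on $|\sigma|$ follows from the formula for $f$.
\end{proof}

\begin{theorem}\label{thm:band}
Let $\mathcal B=\mathcal B(\Psi_-,\Psi_+)$ be a band.
\begin{enumerate}
\item[(i)] If $\Psi_+\le K\Psi_-$, then $\eps_p(\mathcal B)\le c\,p^{-d/(d-1)}$ for all $p$, where $c$ depends only on $d$ and $K$.
\item[(ii)] If $\mathcal B$ is thick, then $\eps_p^{\lin}(\mathcal B)\ge c'p^{-d/(d-1)}$ for all $p$, where $c'>0$ depends only on $\mathcal B$. This remains true if $\rho$ is replaced by the $L^2(\lambda)$-distance between Pickands functions.
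\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $0<\eps\le1$. Since $\mathcal B$ is nonempty, $\Psi_+(\Delta_d)\le Kd$. Apply Lemma \ref{lem:bracket} to $\Psi_+$ on $[0,1]^d$, and add the constant functions to $\mathcal E$. Let $f_1,\dots,f_N$ span this space, with $N\le c\eps^{-(d-1)/d}$. Take $(\sigma_\omega)$ from Lemma \ref{lem:pair}, and apply Lemma \ref{lem:cone} to
\[
\bv(\omega)=\Big(\int f_l\,d\sigma_\omega\Big)_{l\le N},\qquad\delta=(K')^{-2}.
\]
Each nonzero measure $\int_{\Omega_i}\sigma_\omega\,d\pi$ is a multiple of a spectral measure $\Psi_i$. These form a basis of size at most $c\eps^{-(d-1)/d}$.

Let $\Psi\in\mathcal B$. The function $g$ in \eqref{eq:mix} satisfies $\delta\le g/K'\le1$. Hence there are $\theta_i\ge0$ such that $\Psi'=\sum\theta_i\Psi_i$ and $\Psi$ have the same integrals on $\mathcal E$. In particular they have the same mass, so $\sum\theta_i=1$. For $\bx\in[0,1]^d$, both $\ell_\Psi(\bx)$ and $\ell_{\Psi'}(\bx)$ lie in the interval
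\[
\Big[\int f^-\,d\Psi,\ \int f^+\,d\Psi\Big].
\]
Its length is at most $\eps$, because $\Psi\le\Psi_+$. Thus $\|\Psi-\Psi'\|_*\le\eps$. Solving for $\eps$ in terms of $p$ proves (i) for large $p$, and small $p$ are covered by $\rho\le1$.

(ii) Let $\Psi\in\mathcal B$ have room on an open set, and let $U$ be a closed cube in the open simplex such that $\iota(U)$ lies in that set. Place in $U$ smooth bumps $\varphi_1,\dots,\varphi_{2p}$ of one fixed shape, with disjoint supports, diameter $h\asymp p^{-1/(d-1)}$ and height $\eta h^d$. Every sum $\varphi=\sum\pm\varphi_i$ satisfies $\|\varphi\|_{C^d}\le c\eta$. By Lemma \ref{lem:smooth}, for a sufficiently small $\eta$ that does not depend on $p$, both $A+\varphi$ and $A-\varphi$ are Pickands functions of members of $\mathcal B$.

If a space $W$ of dimension at most $p$ approximates all these functions within $\eps$ in $L^2(\lambda)$, then it also approximates every such $\varphi$ within $\eps$. The $\varphi_i$ are orthogonal and have equal norms. Averaging over the signs and using Bessel's inequality, we get
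\[
\eps^2\ge\sum_{i=1}^{2p}\operatorname{dist}(\varphi_i,W)^2\ge(2p-p)\|\varphi_1\|_2^2\asymp p\,h^{2d}h^{d-1}\asymp p^{-2d/(d-1)}.
\]
Since $\lambda(\Delta_d)\le1$, the bounds for $\rho$ follow.
\end{proof}

An exponent that does not deteriorate with $d$ is available under a much weaker condition.

\begin{theorem}\label{thm:wide}
If $\Psi_+$ is absolutely continuous with respect to $\Psi_-$, then, as $p\to\infty$,
\[
\eps_p\big(\mathcal B(\Psi_-,\Psi_+)\big)=O(1/p).
\]
\end{theorem}

\begin{proof}
Let $U_K=\{d\Psi_+/d\Psi_-\le K\}$, so that $\Psi_+(U_K^c)\to0$ as $K\to\infty$. We use Theorem \ref{thm:band} on $U_K$ and Lemma \ref{lem:net} on its complement. For this, single atoms must first be completed to spectral measures.

The measures $\Psi_-$ and $\Psi_+$ have the same support. Let $W$ be its linear span, and choose $K_0$ such that $\Sigma=\int_{U_{K_0}}\bs\bs^T\,d\Psi_-$ is invertible on $W$. For $\by\in W$, let $\tau_{\by}$ have density $\langle\Sigma^{-1}\by,\bs\rangle$ with respect to $\Psi_-|_{U_{K_0}}$. Then $\tau_{\by}$ is linear in $\by$ and, for some $c_0>0$,
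\[
\bb(\tau_{\by})=\by,\qquad|\tau_{\by}|\le c_0\|\by\|_1\,\Psi_-|_{U_{K_0}} .
\]
Fix a member $\Psi^0$ of the band, and choose $K_1\ge K_0$ with $c_0\Psi_+(U_{K_1}^c)\le1/2$. Put
\[
\Psi_*=\Psi^0|_{U_{K_1}}+\tau_{\by},\qquad\text{where }\by=\bb\big(\Psi^0|_{U_{K_1}^c}\big).
\]
This is a spectral measure carried by $U_{K_1}$, where it lies between $\frac12\Psi_-$ and $(K_1+1)\Psi_-$. Consequently,
\[
\Psi_{[\bs]}=\Psi_*+\frac{\delta_{\bs}-\tau_{\bs}}{2c_0}
\]
is a spectral measure for every $\bs\in W\cap\Delta_d$.

Now choose $K\ge K_1$ so large that $\eta=\Psi_+(U_K^c)$ satisfies $c_0\eta(4K_1+5)\le1/2$. If $\eta=0$, Theorem \ref{thm:band} applies. Otherwise take $S$ from Lemma \ref{lem:net}, for $\mu=\Psi_+|_{U_K^c}$ and large $N$. Given $\Psi$ in the band, let $T=\Psi|_{U_K^c}$, and let $T'$ be its approximation on $S$. Then
\[
\|\bb(T-T')\|_1\le d\,\|T-T'\|_*\le cd\eta/N .
\]
For $N\ge cd$ this implies $T'(\Delta_d)\le2\eta$, and hence $t:=2c_0T'(\Delta_d)\le4c_0\eta\le1/2$. The measure
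\[
\Psi'=\Psi-T+T'+\tau_{\bb(T-T')}
\]
satisfies $\bb(\Psi')=\one$ and $\|\Psi-\Psi'\|_*=O(1/N)$, uniformly over the band. It can be written as
\[
\Psi'=2c_0\sum_{\bs\in S}T'(\{\bs\})\,\Psi_{[\bs]}+\Psi'',\qquad
\Psi''=\Psi|_{U_K}+\tau_{\bb(T)}-t\Psi_* .
\]
Here $\bb(\Psi'')=(1-t)\one$. By the choice of $\eta$, the measure $\Psi''$ lies between $\frac12\Psi_-|_{U_K}$ and $(K+1)\Psi_-|_{U_K}$. Thus $\Psi''/(1-t)$ belongs to the fixed band
\[
\mathcal B\big(\tfrac12\Psi_-|_{U_K},\ 2(K+1)\Psi_-|_{U_K}\big).
\]
By Theorem \ref{thm:band}(i), this band has a basis of size $N$ with error $O(N^{-d/(d-1)})$. Together with the measures $\Psi_{[\bs]}$, $\bs\in S$, it forms a basis of size at most $2N$ with error $O(1/N)$ for the original band.
\end{proof}

The bounds on the density do not have to be known in advance.

\begin{corollary}\label{cor:seq}
For each $d$ there is one sequence $\Psi_1,\Psi_2,\ldots$ of spectral measures such that the distance from $\Psi$ to the convex hull of its first $p$ terms is
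\begin{enumerate}
\item[(a)] $O(p^{-1/(d(d-1))})$ for every $\Psi\in\mathcal S_d$;
\item[(b)] $O(1/p)$ if $\Psi$ has a density $f$ with $K^{-1}\prod_js_j^{K}\le f(\bs)\le K\prod_js_j^{1/K-1}$ for some $K$;
\item[(c)] $O(p^{-d/(d-1)})$ if $\Psi$ has a density $f$ with $1/K\le f\le K$ for some $K$.
\end{enumerate}
The implied constants depend only on $d$ and $K$.
\end{corollary}

\begin{proof}
We may restrict $K$ to the integers, which leaves countably many classes. For each class, concatenate the bases of sizes $1,2,4,\ldots$ given by Theorem \ref{thm:hull}, \ref{thm:wide} or \ref{thm:band}. Place the resulting list for the $i$-th class at the positions that are odd multiples of $2^{i-1}$. For large $p$, the first $p$ positions then contain one of the bases for this class of size at least $2^{-i-3}p$.
\end{proof}

We turn to estimation. Let $\mathbf X_1,\dots,\mathbf X_n$ be iid, with unknown continuous margins and an extreme value copula whose spectral measure lies in $\mathcal S$. The best risk that is attainable with a basis chosen before seeing the data is
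\[
R_{n,p}(\mathcal S)=\inf_{\Psi_1,\dots,\Psi_p}\ \inf_{\hat\theta}\ \sup\ E\|A(\cdot,\hat\theta)-A\|_\infty .
\]
Here $\hat\theta$ takes values in the simplex of weights, and the supremum is over $\mathcal S$ and the margins.

\begin{corollary}\label{cor:risk}
The relation $R_{n,p_n}(\mathcal S)=O(n^{-1/2})$ holds
\begin{enumerate}
\item[(a)] for $\mathcal S=\mathcal S_d$, if and only if $\liminf p_n/n^{d(d-1)/2}>0$;
\item[(b)] for a band as in Theorem \ref{thm:wide}, whenever $p_n\ge\sqrt n$;
\item[(c)] for a thick band with $\Psi_+\le K\Psi_-$, if and only if $\liminf p_n/n^{(d-1)/(2d)}>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $F_n$ be the empirical distribution function of the observations transformed to uniform margins, and let $C_n$ be that of their ranks divided by $n$. Each normalized rank is within $\|F_n-C\|_\infty$ of the corresponding uniform variable. Since $C$ is Lipschitz, $\|C_n-C\|_\infty\le(d+1)\|F_n-C\|_\infty$. Moreover, $E\|F_n-C\|_\infty\le c/\sqrt n$ with $c$ depending on $d$ only \cite{Kie}. The estimator
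\[
\widehat A(\bw)=-\log\max\{C_n(e^{-w_1},\dots,e^{-w_d}),\,e^{-1}\}
\]
satisfies $\|\widehat A-A\|_\infty\le e\|C_n-C\|_\infty$. If $\hat\theta$ minimizes $\|A(\cdot,\theta)-\widehat A\|_\infty$, then
\[
\|A(\cdot,\hat\theta)-A\|_\infty\le\min_\theta\|A(\cdot,\theta)-A\|_\infty+2\|\widehat A-A\|_\infty .
\]
With $\rho=\|A-A'\|_\infty$, we thus have
$\eps_p(\mathcal S)\le R_{n,p}(\mathcal S)\le\eps_p(\mathcal S)+c/\sqrt n$.
The assertions follow from Theorems \ref{thm:hull}, \ref{thm:wide} and \ref{thm:band}.
\end{proof}

The central limit theorem in \cite{BM} assumes that the true spectral measure belongs to the parametric model. With a slowly growing basis, a limit theorem holds without this assumption.

\begin{corollary}\label{cor:clt}
Suppose that the true spectral measure lies in a band with $\Psi_+\le K\Psi_-$ and has room on every compact subset of the open simplex. Let $\widehat A$ be any estimator for which $\sqrt n(\widehat A-A)$ converges weakly to $\zeta$ in $L^2(\lambda)$. Let $A(\cdot,\hat\theta)$ be its least squares projection on the convex hull of a basis of size $p_n$ from Theorem \ref{thm:band}(i). If $p_n/n^{(d-1)/(2d)}\to\infty$, then
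\[
\sqrt n\big(A(\cdot,\hat\theta)-A\big)\overset{\mathrm w}{\to}\zeta\quad\text{in }L^2(\lambda).
\]
The same holds for the bands and bases of Theorem \ref{thm:wide} if $p_n/\sqrt n\to\infty$.
\end{corollary}

\begin{proof}
For $\varphi\in L^2(\lambda)$, put $\delta_n(\varphi)=\min_\theta\|\sqrt n(A(\cdot,\theta)-A)-\varphi\|_2$. Suppose that $\varphi$ is smooth, with compact support in the open simplex. By Lemma \ref{lem:smooth}, $A+\varphi/\sqrt n$ comes from a member of the band for large $n$. The approximation error over the band is $o(n^{-1/2})$, so $\delta_n(\varphi)\to0$.

Such $\varphi$ are dense, and each $\delta_n$ is $1$-Lipschitz. Hence $\delta_n\to0$ uniformly on compact sets. By tightness,
\[
\sqrt n\,\|A(\cdot,\hat\theta)-\widehat A\|_2=\delta_n\big(\sqrt n(\widehat A-A)\big)\to0
\]
in probability.
\end{proof}

\section{Examples}

\subsection{Classes of spectral densities}

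The uniform spectral measure has density $d!$. For $K>d!$, the band of densities with values in $[1/K,K]$ is therefore thick, and both parts of Theorem \ref{thm:band} apply. Every continuous, strictly positive spectral density lies in such a band. This includes the three mixtures used in the simulation study of \cite{BM}.

For $0<a<b$, consider all spectral measures that are multiples of mixtures of Dirichlet distributions with parameters in $[a,b]^d$, as in \cite{BD}. Their densities lie between fixed multiples of $\prod_js_j^{b-1}$ and $\prod_js_j^{a-1}$. Theorem \ref{thm:wide} covers all of them with one basis, however many components they have. It also covers every other spectral density between these bounds.

The reference measure in Theorem \ref{thm:band}(i) may have atoms, singular parts, or mass on faces of the simplex. The constant is not affected by this.

\subsection{Comparison with the regular grid}

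Although the grid model is optimal over $\mathcal S_d$, it is not optimal over bands when $d\ge3$. Let $\Psi$ have a density bounded away from zero. The function
\[
u\mapsto\ell(1,u,0,\dots,0)=\int\max(s_1,us_2)\,d\Psi
\]
is then strongly convex on $[1,2]$. For a measure carried by $G_m$, the same function is affine on $[1,1+1/m]$, because no ratio $s_1/s_2$ lies strictly inside this interval. Taking a second difference shows that the uniform error is at least $cm^{-2}$, which is of order $N_m^{-2/(d-1)}$. Table \ref{tab} compares the resulting model sizes.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{all spectral measures} & \multicolumn{2}{c|}{densities in $[1/K,K]$}\\
\cline{2-5}
$d$ & best basis & best linear model & grid (at least) & best basis\\
\hline
$2$ & $n$ & $n^{1/2}$ & $n^{1/4}$ & $n^{1/4}$\\
$3$ & $n^{3}$ & $n$ & $n^{1/2}$ & $n^{1/3}$\\
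$5$ & $n^{10}$ & $n^{2}$ & $n$ & $n^{2/5}$\\
$10$ & $n^{45}$ & $n^{9/2}$ & $n^{9/4}$ & $n^{9/20}$\\
\hline
\end{tabular}
\caption{Order of the number of parameters needed for a uniform error of order $n^{-1/2}$, with $d$ and $K>d!$ fixed.}
\label{tab}
\end{table}

\section{Final remarks}

Whether a convex hull of spectral measures can be both small and general depends on the class it has to cover. For all extreme value copulas it cannot: up to absolute constants, no basis improves on a list of all max-linear models with $d$ factors and rounded coefficients. For a band between two equivalent measures it can, with a number of elements that grows at most linearly in $1/\eps$.

Some questions remain. Unlike those in Theorems \ref{thm:hull} and \ref{thm:lin}, the constants obtained in Theorem \ref{thm:band}(i) grow rapidly with $d$ and $K$, and we have not given an efficient algorithm for computing the bases. The exponent in Theorem \ref{thm:wide} is not claimed to be sharp, although for thick bands it cannot exceed $d/(d-1)$. The statistical results concern $A$, and the individual weights may be poorly determined.

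Theorems \ref{thm:hull} to \ref{thm:wide} do not involve a sampling model. The projection argument in Corollary \ref{cor:risk} therefore applies to any initial estimator, including one computed from data that are only in the domain of attraction of an extreme value copula. One only has to replace $n^{-1/2}$ by the uniform rate of that estimator.

\end{document}
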